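# Private Linear Regression in One Pass and Input-Sparsity Time via Secret Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider differentially private linear regression from $N$ samples in $d$ dimensions, when the covariates are sub-Gaussian with an unknown and arbitrarily ill-conditioned covariance. Private gradient methods, such as DP-AMBSSGD of Varshney, Thakurta and Jain, lose a polynomial in the condition number $\kappa$ in both risk and sample size. The best efficient method that avoids $\kappa$ with a sample size linear in $d$ needs $\widetilde\Omega(d/\varepsilon^2)$ samples and $Nd^{\omega-1}$ time. We give a one-pass algorithm that needs $\widetilde O(d/\varepsilon)$ samples and runs in time $\widetilde O(\mathrm{nnz}+d^\omega)$, where $\mathrm{nnz}$ is the number of nonzero input entries. This matches the running time of non-private least squares. For Gaussian noise and $d\ge\log N$, the excess risk is $O\big(\frac{\sigma^2d}{N}+\frac{\sigma^2d^2\log(1/\delta)}{\varepsilon^2N^2}\big)$, with no condition number and no hidden logarithm. For high-dimensional Gaussian data, no algorithm with the same privacy curve has a better leading constant, even if it knows the covariance.

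## 1 Introduction

Least squares is insensitive to the conditioning of its design. Suppose $y=\langle x,w^*\rangle+z$, with $H=\mathbb E[xx^\top]$ and $\mathbb E z^2=\sigma^2$, and let
$$\mathcal L(w)=\tfrac12\,\mathbb E(y-\langle x,w\rangle)^2 .$$
Ordinary least squares has excess risk about $\sigma^2d/(2N)$ whatever the condition number $\kappa$ of $H$. It can be computed to high precision in time $\widetilde O(\mathrm{nnz}+d^\omega)$ by sketching (Clarkson and Woodruff, 2013; Nelson and Nguyễn, 2013), where $\omega$ is the matrix multiplication exponent.

Private algorithms have had to give up one of these properties. Varshney et al. (2022) gave a one-pass, $O(Nd)$-time method with excess risk
$$\frac{\|w^*\|_H^2}{N^{100}}+\frac{8\sigma^2d}{N}+\widetilde O\Big(\frac{\kappa^2\sigma^2d^2\log(1/\delta)}{\varepsilon^2N^2}\Big)\qquad\text{for }N\ge\widetilde\Omega(\kappa^2d/\varepsilon).$$
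They asked for the right dependence on $\kappa$ and for the removal of the logarithms. Later work reduced or removed $\kappa$ at a price in time or samples. The table omits logarithmic factors, and gives the privacy term of the risk in units of $\sigma^2d^2/(\varepsilon N)^2$.

| Method | Privacy term | Samples | Time |
|---|---|---|---|
| Varshney et al. (2022) | $\kappa^2$ | $\kappa^2d/\varepsilon$ | $Nd$ |
| Liu et al. (2023) | $\kappa$ | $\sqrt\kappa\,d/\varepsilon$ | $\kappa Nd$ |
| Liu et al. (2022) | $1$ | $d/\varepsilon$ | exponential |
| Brown et al. (2024) | $1$ | $d/\varepsilon^2$ | $Nd^{\omega-1}+Nd/\varepsilon$ |
| Anderson et al. (2025) | $1$ | $d^2+d/\varepsilon$ | polynomial |
| This paper | $1$ | $d/\varepsilon$ | $\mathrm{nnz}+\min\{d^\omega,d^2\sqrt\kappa\}$ |

We show that this trade-off is unnecessary. For Gaussian data the result reads as follows.

**Theorem 1 (Informal result).** *Let $x\sim\mathcal N(0,H)$ and $z\sim\mathcal N(0,\sigma^2)$, where $H\succ0$, $w^*$ and $\sigma$ are arbitrary and unknown. Let $\varepsilon\le1$, $d\ge\log N$ and $N\ge\widetilde\Omega(d/\varepsilon)$. There is an $(\varepsilon,\delta)$-DP algorithm that makes one pass over the shuffled data and stores $\widetilde O(d)$ records. With probability $1-N^{-100}$, it runs in time $\widetilde O(Nd+d^\omega)$ and returns $\widehat w$ with*
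$$\mathcal L(\widehat w)-\mathcal L(w^*)=O\Big(\frac{\sigma^2d}{N}+\frac{\sigma^2d^2\log(1/\delta)}{\varepsilon^2N^2}\Big).$$

Theorem 8 is the full statement. It covers all the distributions considered by Varshney et al. and identifies the leading constant.

### 1.1 Our Algorithms

**DP-STEP.** A Newton step $S^{-1}g$, with $S\approx H$ and $g$ a clipped gradient, is unaffected by conditioning. Publishing $S$ would take about $d^{3/2}$ samples (Kamath et al., 2022). We therefore compute $S$ from a *reference set* of $m=\widetilde O(d)$ records and keep it secret. We compute $g$ from a separate, much larger *batch*, and release only the step plus noise with covariance proportional to $S^{-1}$. Two obstacles arise.

First, $S^{-1}g$ is unstable even when all leverage scores are small. One reference point aligned with $g$ moves it by $d/m$ times its length. The noise in each direction must be below $1/\sqrt d$ times that length for the step to make progress, so we would again need $m\ge d^{3/2}$. We replace $Sv=g$ by a nonlinear system in which the contribution of each reference point is clipped. It has the same solution on typical data, is more stable by a factor of about $\sqrt d$, and can be solved by iterating a contraction.

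Second, the batch must be clipped in the secret norm, so one reference point affects every term of $g$. We test privately that few batch points are rescaled. The test tolerates approximate norms, so a batch point can be processed in time nearly proportional to its number of nonzeros.

**DP-SPN (Secretly Preconditioned Newton).** The full algorithm shuffles the data, estimates $\sigma$, and calls DP-STEP a polylogarithmic number of times on fresh records. Any given record is unlikely to land in a reference set, so these sets need only weak protection. Their size, and hence the cost of all the linear algebra, has no polynomial dependence on $1/\varepsilon$ or $N$.

### 1.2 Paper Organization

Section 2 fixes the model and the privacy notion. Section 3.1 analyzes a single step, Section 3.2 contains the main theorem, and Section 3.3 shows that its risk bound is tight. Supporting proofs are in the appendices.

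### 1.3 Other Related Works

The closest work is that of Brown et al. (2024), who filter the whole dataset and perturb its least squares solution with noise of a secret shape. They build on the mean estimators of Brown et al. (2023) and Kuditipudi et al. (2023). Our leverage filter is that of Brown et al. (2023), adapted to approximate scores, and we use it within propose-test-release (Dwork and Lei, 2009).

Several other ingredients are borrowed:

- Amplification by sampling is due to Kasiviswanathan et al. (2011).
- The norm sketch is from Spielman and Srivastava (2011).
- The scale estimator follows Karwa and Vadhan (2018).
- Our contraction resembles the residual thresholding of Bhatia et al. (2017).

Newton steps with sketched Hessians were studied by Pilanci and Wainwright (2016), and under privacy by Lev et al. (2026). Huber scores appear in private regression in Avella-Medina et al. (2023) and Chang et al. (2026).

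Bombari et al. (2025) obtain the optimal rate without logarithms for well-conditioned Gaussian designs with $N$ proportional to $d$. Chen et al. (2026) obtain the optimal constant in the non-private term for isotropic designs. Cai et al. (2021, 2023) prove lower bounds up to constants. Our leading constant is the minimax variance of Huber (1964), and the same expression arises for a scalar private problem in arXiv:2612.49124. Our contribution is to reach it without knowing $H$, from nearly $d/\varepsilon$ samples, in input-sparsity time.

## 2 Problem Definition and Preliminaries

We observe $N$ i.i.d. pairs with $y=\langle x,w^*\rangle+z$. The noise $z$ is independent of $x$, $\mathbb E[zx]=0$, $\mathbb Ez^2=\sigma^2>0$, and $H\succ0$. Thus $\mathcal L(w)-\mathcal L(w^*)=\frac12\|w-w^*\|_H^2$.

**Notations.** We write $\|v\|_A^2=v^\top Av$ and $a\wedge b=\min\{a,b\}$. The count $\mathrm{nnz}$ charges at least one entry to each record. Time means the number of operations in real arithmetic, and $d\times d$ matrices are multiplied in time $O(d^\omega)$. The symbols $\widetilde O$ and $\widetilde\Omega$ hide powers of $\log(N/\delta)$.

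**Definition 2 ($(K,R)$-Tail).** Fix constants $\alpha\ge1/2$ and $K_z\ge1$. The data satisfy $(K,R)$-Tail, where $K\ge1$, if for all $v$ and all $u\ge1$,
$$\Pr\big[|\langle x,v\rangle|>Ku^\alpha\|v\|_H\big]\le e^{-u},\qquad \Pr\big[|z|>K_zu^\alpha\sigma\big]\le e^{-u},\qquad \Pr\big[\|x\|_{H^{-1}}>R\big]\le N^{-200}.$$

The first condition implies the third with $R=K\sqrt d\,(201\log N)^\alpha$. For sub-Gaussian covariates ($\alpha=1/2$), one can take $R=O(K\sqrt{d+\log N})$. For $\mathcal N(0,H)$, one can take $K=\sqrt2$ and $R=\sqrt d+20\sqrt{\log N}$, whatever $H$ is.

**Notion of Privacy.** Neighboring datasets differ by the replacement of one record. Let $\Phi$ be the standard normal distribution function and $G_\mu(p)=\Phi(\Phi^{-1}(p)+\mu)$.

**Definition 3.** Let $P,Q$ range over the output laws of an algorithm on neighboring datasets, and $E$ over events. The algorithm is *$(\varepsilon,\delta)$-DP* if always $P(E)\le e^\varepsilon Q(E)+\delta$. It is *$(\rho,\delta)$-Gaussian private* if always $P(E)\le G_{\sqrt{2\rho}}(Q(E))+\delta$.

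For $\delta=0$ the second notion is Gaussian DP (Dong et al., 2022), which implies $\rho$-zCDP (Bun and Steinke, 2016). The usual bound for the Gaussian mechanism is
$$G_{\sqrt{2\rho}}(p)\le e^{\rho+2\sqrt{\rho\log(1/\delta')}}\,p+\delta'\qquad(0<\delta'<1).\tag{1}$$
So for $\varepsilon\le1$, $(\rho,\delta/2)$-Gaussian privacy with $\rho=\varepsilon^2/(8\log(2/\delta))$ implies $(\varepsilon,\delta)$-DP.

**Parameters.** Throughout, $0<\rho\le1/2$, and
$$\mu=\sqrt{2\rho},\quad \ell=\big\lceil C_0\log^{\max\{1,\alpha\}}(N/\delta)\big\rceil,\quad k=\ell^2,\quad \eta=\ell^{-5},\quad m=\lceil K^2d\rceil\,\ell^{16}.$$
We assume
$$\sqrt d\le R\le K\ell\sqrt d,\qquad N\ge K^2d\,\ell^{22}/\sqrt\rho .\tag{2}$$
In particular $R^2/m\le\ell^{-14}$. The letter $C$ denotes constants that depend only on $\alpha$ and $K_z$, and $C_0$ is chosen large compared with all of them. A quantity is *negligible* if it is at most $N^Ce^{-\ell/C}$. Every negligible quantity below is therefore smaller than $\delta\wedge N^{-200}$.

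We write $P\sim_{\mu'}Q$ if $P(E)\le G_{\mu'}(Q(E))$ and $Q(E)\le G_{\mu'}(P(E))$ for all $E$, up to a negligible additive term.

**Clipping.** Let $\psi_t$ be the projection onto $[-t,t]$. For $Z\sim\mathcal N(0,1)$, put
$$p_t=\Pr[|Z|\le t],\qquad q_t=\mathbb E\psi_t(Z)^2,\qquad V(\lambda)=\inf_{t>0}\frac{q_t+\lambda t^2}{p_t^2}.$$
Integration by parts gives $p_t=\mathbb E[Z\psi_t(Z)]$, so $p_t^2\le q_t\le 1\wedge t^2$. Concavity gives $p_t\ge\frac23(1\wedge t)$. We also set $\bar t=2K_z(200\log N)^\alpha$.

**Lemma 4 (Huber, 1964).** *Let $t_\lambda$ solve $\mathbb E(|Z|-t)_+=\lambda t$. At $t=t_\lambda$ the infimum is attained and $q_t+\lambda t^2=p_t=1/V(\lambda)$. Moreover, $1+\frac\pi2\lambda\le V(\lambda)\le\frac\pi2(1+\lambda)$.*

*Proof.* With $t=t_\lambda$, split $Z=\psi_t(Z)+(Z-\psi_t(Z))$. For every $s>0$,
$$p_s\le\sqrt{q_tq_s}+\lambda ts\le\sqrt{(q_t+\lambda t^2)(q_s+\lambda s^2)},$$
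with equality at $s=t$. The lower bound on $V$ follows from $p_s^2\le q_s$ and $p_s\le s\sqrt{2/\pi}$. The upper bound is the limit $s\to0$. ∎

## 3 Private Linear Regression

### 3.1 A Secretly Preconditioned Step

We need two subroutines.

**Norm sketch.** Let $M=A^\top A\succ0$, where $A$ has at most $m$ rows. Draw a matrix $\Pi$ with $\ell^{12}$ rows and i.i.d. $\mathcal N(0,\ell^{-12})$ entries, and set $\nu(x)=\|\Pi AM^{-1}x\|$. For any $2N$ vectors chosen independently of $\Pi$, chi-square concentration gives
$$e^{-\eta}\|x\|_{M^{-1}}\le\nu(x)\le e^{\eta}\|x\|_{M^{-1}},\tag{3}$$
except with negligible probability.

**FILTER$(L)$.** Given $a_1,\dots,a_m$, write $M_I=\sum_{j\in I}a_ja_j^\top$. Start from $I=[m]$ and repeat the following. If $|I|<m-k$ or $M_I$ is singular, return $\emptyset$. Otherwise draw a fresh norm sketch $\nu$ of $M_I$ and delete every $j$ with $\nu(a_j)^2>L$. If nothing was deleted, return $I$.

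---

**Algorithm 1: DP-STEP**

**Input:** reference set $(a_j,r_j)_{j\le m}$; batch $(x_i,e_i)_{i\le n}$ with $|e_i|\le\zeta$; noise level $c>0$.

1. For $h=0,\dots,2k$, let $I_h=\mathrm{FILTER}(L_h)$, where $L_h=2e^{6\eta h}R^2/m$. Let $s_1=k\wedge\min_h(h+m-|I_h|)$. If $s_1=k$, set $s=k$ and return $\bot$.
2. Let $\gamma_j=\frac1k\#\{h:k<h\le2k,\ j\in I_h\}$ and $S=\frac1m\sum_j\gamma_ja_ja_j^\top$.
3. Draw a norm sketch $\nu$ of $S$, and let $\Lambda_h=Re^{4\eta(h+1)}$. In one pass over the batch, compute
$$g=\frac1n\sum_i\Big(1\wedge\frac{\Lambda_k}{\nu(x_i)}\Big)e_ix_i,\qquad s_2=k\wedge\min_{h=0,1,\dots}\big(h+\mu\,\#\{i:\nu(x_i)>\Lambda_h\}\big).$$
For an empty batch, both are zero.
4. Let $b=cm/(kR)$. Starting from $S^{-1}(g+\frac1m\sum_j\gamma_jr_ja_j)$, iterate the map $\Gamma$ in (4) until the current point $v$ satisfies $\|\Gamma(v)-v\|_S\le\mu c/k$. Let
$$s_3=k\wedge\min_{u\in[0,\infty)}\Big(u+\sum_j\gamma_j\mathbf 1\big[|\langle a_j,v\rangle-r_j|>b(1+u/k)\big]\Big).$$
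5. Let $s=\max\{s_1,s_2,s_3\}$. If $s<k$, then with probability $1/(1+e^{(s-k/2)/\ell})$ return a sample of $\mathcal N(v,c^2S^{-1})$. In all other cases return $\bot$.

---

We call $\langle a_j,v\rangle-r_j$ the *residual* of $j$ at $v$. Let $\theta(v)$ be the larger of $2b$ and the $(2k+1)$-th largest absolute residual among the indices with $\gamma_j>0$. Then
$$F(v)=\frac1m\sum_j\gamma_j\,\psi_{\theta(v)}\big(\langle a_j,v\rangle-r_j\big)\,a_j,\qquad \Gamma(v)=v+S^{-1}\big(g-F(v)\big).\tag{4}$$
At most $2k$ residuals are ever clipped, which makes $\Gamma$ a contraction on every input (Lemma 16).

**Theorem 5.** *Suppose that $n=0$ or $c\ge(1+6/\ell)\frac{2\zeta R}{\mu n}$. Let $P,Q$ be the output laws of DP-STEP on two arbitrary inputs that differ in one record.*

1. *If the record is in the batch, then $P\sim_{(1-2/\ell)\mu}Q$.*
2. *If the record is in the reference set, then $P\sim_{10/\ell}Q$.*

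**Remarks:** With a public preconditioner, the Gaussian mechanism would use $c=2\zeta R/(\mu n)$. Secrecy costs only the factor $1+6/\ell$. The second guarantee is weaker than required when $\mu$ is small, and shuffling will strengthen it.

On well-behaved inputs, none of the safeguards changes anything.

**Lemma 6.** *Suppose that $S_0=\frac1m\sum_ja_ja_j^\top\succeq(1-\eta)H$, and that all $a_j$ and $x_i$ have $H^{-1}$-norm at most $R$. Let $g_0=\frac1n\sum_ie_ix_i$, which is zero if $n=0$, and let $v_0=S_0^{-1}(g_0+\frac1m\sum_jr_ja_j)$. Suppose that all residuals at $v_0$ are at most $b/2$ in absolute value. Then, except with negligible probability, DP-STEP returns a sample of $\mathcal N(v,c^2S_0^{-1})$ with $\|v-v_0\|_{S_0}\le2c/k$.*

Both statements are proved in Appendix A.

### 3.2 DP-Secretly Preconditioned Newton

In Algorithm 2, each call reads the next unused records. If any call returns $\bot$, so does the algorithm.

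---

**Algorithm 2: DP-SPN**

**Input:** $N$ records; privacy parameters $\rho,\delta$; tail parameters $K,R$; clipping level $t\in(0,\bar t]$.

1. Permute the records uniformly at random.
2. Let $\widehat\sigma$ be the output of DP-SCALE. Put $\phi=\psi_{t\widehat\sigma}/p_t$ and $\zeta=t\widehat\sigma/p_t$.
3. Let $n_\tau=\lceil N/\ell^2\rceil$ for $1\le\tau<\ell$, and let $n_\ell=N-(\ell^3+\ell+1)m-\sum_{\tau<\ell}n_\tau$. Set
$$c_0=\frac{\widehat\sigma}{K\ell^8\sqrt d},\qquad c_\ell=\max\Big\{\Big(1+\frac6\ell\Big)\frac{2\zeta R}{\mu n_\ell},\ \frac{\widehat\sigma}{\ell\sqrt N}\Big\},\qquad c_\tau=\max\{2^{-\tau}c_0,\ \ell^2c_\ell\}\quad(1\le\tau<\ell).$$
4. Let $w_0$ be the output of DP-STEP with $m$ records $(x_j,y_j)$ as reference set, an empty batch, and noise level $c_0$.
5. For $\tau=1,\dots,\ell$, call DP-STEP with $m$ pairs $(x_j,0)$ as reference set, $n_\tau$ further pairs $\big(x_i,\phi(y_i-\langle x_i,w_{\tau-1}\rangle)\big)$ as batch, and noise level $c_\tau$. Add its output to $w_{\tau-1}$ to obtain $w_\tau$.
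6. Return $\widehat w=w_\ell$.

---

**Algorithm 3: DP-SCALE**

1. For each of $\ell^3$ blocks of $m$ records, compute the root mean squared residual of least squares, within a factor $e^{\pm\eta}$. If the result $\sigma'$ is positive, place the block in bin $\lfloor\log\sigma'/\eta\rfloor$.
2. Add Laplace noise of scale $2\ell$ to the count of each nonempty bin.
3. If the largest noisy count exceeds $\ell^3/10$, return $e^{\eta h}$, where $h$ is its bin. Otherwise return $\bot$.

---

**Theorem 7.** *If the parameters satisfy (2), then DP-SPN is $(\rho,\delta)$-Gaussian private. No assumption on the data is needed.*

Our main result bounds its risk and its running time.

**Theorem 8.** *Assume $(K,R)$-Tail and (2). Suppose that either (a) $z$ is centered Gaussian and $t\in(0,\bar t]$, or (b) $t=\bar t$. Let $\lambda=2R^2/(\rho N)$ and $N^{-100}\le\beta<1$. With probability at least $1-\beta$, DP-SPN returns $\widehat w$ with*
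$$\mathcal L(\widehat w)-\mathcal L(w^*)\le\Big(1+\frac C\ell\Big)\frac{\sigma^2\big(\sqrt d+2\sqrt{\log(3/\beta)}\big)^2}{2N}\cdot\frac{q_t+\lambda t^2}{p_t^2},$$
*and its running time is*
$$\widetilde O\Big(\mathrm{nnz}+K^2\min\big\{d^\omega,\ d^2\sqrt\kappa\,\log(2+\|w^*\|_H/\sigma)\big\}\Big).$$
*It makes one pass over the permuted data and stores $\widetilde O(K^2d^2)$ numbers.*

**Remarks:**

**i)** The algorithm receives no bound on $H$, $\kappa$, $\sigma$ or $w^*$. Neither the risk nor the sample size involves $\kappa$ or $w^*$.

**ii)** In case (a) we may take $t=t_\lambda$, because $\lambda\ge4/N$ implies $t_\lambda\le\bar t$. The last factor is then $V(\lambda)\le\frac\pi2(1+\lambda)$, which gives Theorem 1. In case (b) it is at most $(1+C/\ell)(1+\lambda\bar t^{\,2})$. So general noise costs a factor $O(\log^{2\alpha}N)$ in the privacy term alone.

**iii)** Varshney et al. (2022) bound the tails of $\langle x,v\rangle$ in terms of $\|H\|^{1/2}\|v\|$, instead of $\|v\|_H$. This weaker condition implies ours with $K=O(\sqrt\kappa)$. Under it, Theorem 8 replaces their $\kappa^2$ by $\kappa$ in both risk and sample size. Corollary 13 shows that the remaining $\kappa$ in the risk is necessary. In their range $N\ge\kappa^2d$ we have $K^2d^2\sqrt\kappa=O(Nd)$, so the running time is linear up to logarithms.

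**iv)** If $\sigma=0$, one can add Gaussian noise of arbitrarily small variance to the labels.

**Corollary 9.** *Let $x\sim\mathcal N(0,H)$ and $z\sim\mathcal N(0,\sigma^2)$, with $N\ge\widetilde\Omega(d/\sqrt\rho)$ and $d/\log N\to\infty$. Uniformly in $H\succ0$, $w^*$ and $\sigma$, with probability $1-N^{-100}$, DP-SPN with $t=t_\lambda$ has excess risk at most*
$$(1+o(1))\,\frac{\sigma^2d}{2N}\,V\Big(\frac{2d}{\rho N}\Big).$$

*Proof of Theorem 8.* The running time is analyzed in Appendix B.3. For the risk, we measure parameters in the $H$-norm and covariates in the $H^{-1}$-norm, which amounts to taking $H=I$. Below, "w.h.p." means with failure probability at most $N^{-140}$. We use fewer than $N$ such events, and rely on Lemmas 10 and 11, stated after this proof.

*Scale.* By Lemma 11(iii), every block estimate lies in $\sigma e^{\pm2\eta}$. At most five bins are nonempty, so w.h.p. $\widehat\sigma\in\sigma e^{\pm3\eta}$. We have $\zeta\le\ell\widehat\sigma$. Condition (2) gives $n_\tau\ge m$, $n_\ell\ge(1-2/\ell)N$ and $\ell^2c_\ell\le c_0$. Also $c_{\ell-1}=\ell^2c_\ell$, because $2^{\ell-1}\ge\sqrt N$. Hence
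$$c_\tau\le c_0,\qquad c_{\tau-1}\le\ell^2c_\tau,\qquad \frac{\sigma}{\sqrt{n_\tau}}\le\begin{cases}2c_\tau,&\tau<\ell,\\2\ell c_\tau,&\tau=\ell.\end{cases}\tag{5}$$
In call $\tau$, the threshold $b$ is at least $K\ell^{13}c_\tau\sqrt d$.

We prove by induction that, w.h.p.,
$$\|w_\tau-w^*\|\le4\ell c_\tau\sqrt d\qquad(0\le\tau<\ell).\tag{6}$$

*Initial call.* Here $v_0$ is the least squares fit to the reference set. By Lemma 11, its residuals are at most $2\ell\sigma\le b/2$, and $\|v_0-w^*\|\le\ell c_0\sqrt d$. Lemma 6 applies, and the added noise has norm at most $\ell c_0\sqrt d$ w.h.p. This proves (6) for $\tau=0$.

*Later calls.* Condition on the past and let $\Delta=w^*-w_{\tau-1}$. By (5) and (6),
$$\|\Delta\|\le4\ell^3c_\tau\sqrt d,\qquad K\ell\|\Delta\|\le4\widehat\sigma\ell^{-6}\le\eta\sigma.$$
So Lemma 10 applies and gives $\|g_0\|\le C\ell^3c_\tau\sqrt d$ w.h.p. The vector $g_0$ is independent of the reference set. By Lemma 11(ii), the residuals at $v_0=S_0^{-1}g_0$ are at most $CK\ell^4c_\tau\sqrt d\le b/2$. Lemma 6 now gives
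$$w_\tau-w^*=(v-\Delta)+c_\tau S_0^{-1/2}\xi,\qquad \xi\sim\mathcal N(0,I).$$
Since $\|S_0-I\|\le\eta$, on the event of Lemma 10 with parameter $\beta'$ we have
$$\|v-\Delta\|\le\Big(1+\frac C\ell\Big)\frac{\sigma\sqrt{q_t}}{p_t\sqrt{n_\tau}}\Big(\sqrt d+\sqrt{2\log(1/\beta')}\Big)+\frac{Cc_\tau\sqrt d}{\ell^2}.\tag{7}$$
For $\tau<\ell$, take $\beta'=N^{-150}$. By (5), the right side is at most $\ell c_\tau\sqrt d$. The noise obeys the same bound w.h.p., which proves (6).

*Last call.* Take $\beta'=\beta/3$. By Gaussian concentration, with probability $1-\beta'$,
$$\|\widehat w-w^*\|_{S_0}\le\sqrt{\|v-\Delta\|_{S_0}^2+c_\ell^2d}+c_\ell\sqrt{2\log(1/\beta')}.$$
Substituting (7) gives
$$\|\widehat w-w^*\|\le\Big(1+\frac C\ell\Big)\sqrt{\frac{\sigma^2q_t}{p_t^2N}+c_\ell^2}\ \Big(\sqrt d+2\sqrt{\log(1/\beta')}\Big).$$
Finally, $c_\ell^2\le(1+C/\ell)\frac{\sigma^2\lambda t^2}{p_t^2N}+\frac{2\sigma^2}{\ell^2N}$. The last term is absorbed because $q_t\ge p_t^2$. ∎

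**Lemma 10.** *Let $H=I$, $m-1\le n\le N$ and $\widehat\sigma\in\sigma e^{\pm3\eta}$, and assume (a) or (b). Fix $w$ such that $\Delta=w^*-w$ satisfies $K\ell\|\Delta\|\le\eta\sigma$. Let $g_0=\frac1n\sum_i\phi(y_i-\langle x_i,w\rangle)x_i$, computed on fresh samples. For $N^{-150}\le\beta'<1$, with probability at least $1-\beta'-N^{-190}$,*
$$\|g_0-\Delta\|\le\Big(1+\frac C\ell\Big)\frac{\sigma\sqrt{q_t}}{p_t\sqrt n}\Big(\sqrt d+\sqrt{2\log(1/\beta')}\Big)+C\eta\|\Delta\|.$$

**Lemma 11.** *Let $H=I$, and let $S_0$ be the empirical second moment of $m$ fresh samples. The following hold w.h.p.*

*(i) $\|S_0-I\|\le\eta$ and $\max_j\|x_j\|\le R$.*

*(ii) For a given vector $g_0$ independent of these samples, $\max_j|\langle x_j,S_0^{-1}g_0\rangle|\le2K\ell\|g_0\|$.*

*(iii) The least squares fit is within $\sigma\sqrt{\ell d/m}$ of $w^*$. Its residuals are at most $2\ell\sigma$ in absolute value, and their root mean square lies in $\sigma e^{\pm\eta}$.*

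Theorem 7 and these two lemmas are proved in Appendix B.

### 3.3 Tightness of the Risk Bound

The following bound shows that the speed of DP-SPN, and its ignorance of $H$, cost nothing to first order.

**Proposition 12.** *Assume $(K,R)$-Tail, (2), $z\sim\mathcal N(0,\sigma^2)$ and $\delta\le\rho/\ell$. Let $\chi=\Pr[x\ne0]$. Consider an algorithm that is $\rho$-zCDP or $(\rho,\delta)$-Gaussian private, and that may know $\sigma$ and the law of $x$. If, for every $w^*$, its excess risk is at most $r$ with probability $1-\beta$, then*
$$r\ge\Big(1-C\sqrt\beta-\frac C\ell\Big)\frac{\sigma^2d}{2N}\,V\Big(\frac{2d}{\chi\rho N}\Big).$$

For $\chi=1$ this matches Corollary 9. It also determines the power of $\kappa$ under the tail condition of Varshney et al.

**Corollary 13.** *Let $d\ge8$ be even, $N\ge\widetilde\Omega(\kappa d/\sqrt\rho)$ and $\delta\le\rho/\ell$. There is a design with condition number $\kappa$ that satisfies the tail condition of Varshney et al. (2022) with absolute constants, and on which every algorithm as above, with $\beta$ a small constant, has $r=\Omega\big(\kappa\sigma^2d^2/(\rho N^2)\big)$.*

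*Proof.* Take $x=(\xi,B\xi')$, where $\xi,\xi'\sim\mathcal N(0,I_{d/2})$ and $B\sim\mathrm{Bernoulli}(1/\kappa)$ are independent. Then $H=\mathrm{diag}(I,I/\kappa)$ and $\mathbb E\|x\|^2\ge d/2$. The norm and the marginals of $x$ have tails no heavier than those of $\mathcal N(0,I_d)$, which gives their tail condition.

An algorithm for this design yields one for the design $B\xi'$: append an artificial first block with coefficient zero, and keep the second half of the output. The design $B\xi'$ has $K=\sqrt{2\kappa}$ and $\chi=1/\kappa$. Apply Proposition 12 and $V(\lambda)\ge\pi\lambda/2$. ∎

Proposition 12 is proved in Appendix C.

## 4 Conclusions

Private regression with sub-Gaussian covariates can be solved in one pass, in the time of non-private least squares up to logarithms, and with risk and sample size independent of the conditioning.

Several limitations remain. The polylogarithmic factors in the sample size and running time are large, and we have not optimized them. The method stores $\widetilde O(d)$ records, more than SGD does, and it needs $\delta>0$. The sharp constant requires Gaussian noise and $R^2=(1+o(1))d$. It is optimal for the Gaussian privacy curve; if privacy is required at only one pair $(\varepsilon,\delta)$, exponential-time methods can avoid the multiplicative $\log(1/\delta)$ (Liu et al., 2022). We do not know whether that is possible in nearly linear time.

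## Appendix A. Missing Proofs from Section 3.1

### A.1 Auxiliary Lemmas

Write $P\approx_\varepsilon Q$ if $P(E)\le e^\varepsilon Q(E)$ and $Q(E)\le e^\varepsilon P(E)$ for all $E$, up to a negligible additive term.

**Lemma 14.** *For parameters bounded by an absolute constant, the following hold.*

1. *Both relations are preserved by common post-processing and by mixing with common weights.*
2. *$P\sim_{\mu_1}Q\sim_{\mu_2}Q'$ implies $P\sim_{\mu_1+\mu_2}Q'$, and likewise for $\approx$.*
3. *$P\approx_\varepsilon Q$ implies $P\sim_{3\varepsilon}Q$.*
4. *$P\sim_{10/\ell}Q$ implies $P\approx_1Q$.*

*Proof.* The claims about $\approx$ in parts 1 and 2 are standard. Part 1 for $\sim$ follows from Jensen's inequality, because $G_\mu$ is concave. For part 2, use $G_{\mu_1}\circ G_{\mu_2}=G_{\mu_1+\mu_2}$, the subadditivity of $G_\mu$, and the Cauchy–Schwarz bound $G_\mu(p)\le e^{\mu^2/2}\sqrt p$.

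For part 3, let $p=Q(E)$. Applying the hypothesis to $E$ and to its complement bounds $P(E)$, up to a negligible term, by $p'=\min\{e^\varepsilon p,\,1-e^{-\varepsilon}(1-p)\}$. The log-odds of $p'$ exceed those of $p$ by at most $2\varepsilon$. The derivative of $\log\frac{\Phi}{1-\Phi}$ is at least $2\Phi'(0)>2/3$, so $p'\le G_{3\varepsilon}(p)$.

Part 4 is (1) with $\delta'=e^{-\ell}$. ∎

We use part 2 only a bounded number of times. By part 1, we may condition on all norm sketches and assume that (3) holds whenever it is used. Primes refer to the run on the neighboring input.

**Lemma 15.** *If $s_1<k$, then fewer than $k$ weights are below $1$, and $\|a_j\|_{S^{-1}}\le2R$ whenever $\gamma_j>0$. If two reference sets differ only at $j^*$, then $|s_1-s_1'|\le2$. If moreover $s_1,s_1'<k$, then $\sum_{j\ne j^*}|\gamma_j-\gamma'_j|\le1$.*

*Proof.* Call $J$ *$L$-regular* if $M_J\succ0$ and $a_j^\top M_J^{-1}a_j\le L$ for all $j\in J$. By (3), a nonempty output of FILTER$(L)$ is $e^{2\eta}L$-regular. The output also contains every $e^{-2\eta}L$-regular set $J$ with $|J|\ge m-k$. Indeed, while $J\subseteq I$ we have $M_I\succeq M_J$, so no element of $J$ is deleted. In particular $I_h\subseteq I_{h+1}$.

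All regularity levels in use are at most $3R^2/m\le\eta$. Deleting one element from an $L$-regular set $J$ leaves a matrix $\succeq(1-L)M_J$, and hence an $e^{2\eta}L$-regular set. Since $L_{h+1}=e^{6\eta}L_h$, for $h<2k$ we obtain
$$|I_h|>m-k\quad\Longrightarrow\quad I_h\setminus\{j^*\}\subseteq I'_{h+1}.\tag{8}$$
This and its mirror image give $|s_1-s_1'|\le2$.

If $s_1<k$, then $|I_{k-1}|>m-k$ and $\gamma_j=1$ on $I_{k-1}$. The weights are supported on $I_{2k}$, which is $3R^2/m$-regular. Thus
$$mS\succeq M_{I_{k-1}}\succeq(1-3kR^2/m)M_{I_{2k}}\succeq\tfrac34M_{I_{2k}},$$
which gives the norm bound.

If both scores are below $k$, then (8) gives $|\gamma_j-\gamma_j'|\le1/k$ for $j\ne j^*$. Both weights equal $1$ on $I_{k-1}\setminus\{j^*\}$, and fewer than $k$ indices lie outside $I_{k-1}$. ∎

**Lemma 16.** *If $s_1<k$, then $\Gamma$ is $1/k$-Lipschitz in $\|\cdot\|_S$. Consequently, for all $v,\tilde v$,*
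$$\|v-\tilde v\|_S\le(1-1/k)^{-1}\big\|(\Gamma(v)-v)-(\Gamma(\tilde v)-\tilde v)\big\|_S.\tag{9}$$

*Proof.* Let $o_j(v)$ be the residual of $j$ minus its clipped value. Then
$$\Gamma(v)=S^{-1}\Big(g+\frac1m\sum_j\gamma_j\big(r_j+o_j(v)\big)a_j\Big).$$
On the support of $\gamma$, the residuals at $v$ and $\tilde v$ differ by at most $2R\|v-\tilde v\|_S$. The same bound holds for $|\theta(v)-\theta(\tilde v)|$. Hence $|o_j(v)-o_j(\tilde v)|\le4R\|v-\tilde v\|_S$, and at most $4k$ of these differences are nonzero. The Lipschitz constant is at most $4k\cdot4R\cdot2R/m\le1/k$. ∎

**Lemma 17.** *Suppose $|s-s'|\le D\le3$. Suppose also that the two Gaussians in Step 5 are related by $\sim_{\mu'}$ whenever $s,s'<k$, where $\mu'\le1$. Then the outputs are related by $\sim_{\mu'+3D/\ell}$.*

*Proof.* If either score equals $k$, both runs return $\bot$ except with negligible probability. Otherwise, first change the Gaussian while keeping the release probability fixed. This costs $\mu'$. Then change the release probability. Its logarithm, and that of its complement, are $1/\ell$-Lipschitz in $s$, so this costs $3D/\ell$ by Lemma 14(3). ∎

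### A.2 Proof of Theorem 5

**A batch record changes.** Use the same sketches in both runs, so that $s_1$, $\gamma$, $S$ and $\nu$ agree. Then $|s_2-s_2'|\le\mu$, and
$$\|g-g'\|_{S^{-1}}\le\frac{2\zeta e^\eta\Lambda_k}{n}\le\frac{1+1/k}{1+6/\ell}\,\mu c.$$
We have $\Gamma'=\Gamma+S^{-1}(g'-g)$. So (9) and the stopping rule give
$$\|v-v'\|_S\le\frac{\|g-g'\|_{S^{-1}}+2\mu c/k}{1-1/k}\le(1-5/\ell)\mu c.$$
Each residual with positive weight moves by at most $2R\mu c\le\mu b/k$, so $|s_3-s_3'|\le\mu$. The two Gaussians have the same covariance and are related by $\sim_{(1-5/\ell)\mu}$. Lemma 17 with $D=\mu$ proves part 1.

**A reference record changes.** We show that $s<k$ implies $s'\le s+3$. By symmetry, this gives $|s-s'|\le3$.

*The preconditioner.* Lemma 15 gives $s_1'\le s_1+2$, and we are done if $s_1'=k$. Otherwise, regard $\gamma$ and $\gamma'$ as measures on records. Their difference has total mass at most $3$, and its positive and negative parts each have mass at most $2$. Therefore
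$$S'\succeq(1-8R^2/m)S,\qquad S\succeq(1-8R^2/m)S'.$$
The two inverse norms thus agree within $e^{\pm\eta}$. Every point in either support has norm at most $3R$ in both of them.

*The gradient.* By (3), $\nu'(x_i)\in e^{\pm3\eta}\nu(x_i)$ for all $i$. Hence $s_2'\le s_2+1$, and we are done if $s_2'=k$. Otherwise each run rescales fewer than $k/\mu$ batch points. Each rescaling factor changes by a relative amount at most $4\eta$, and each rescaled point has norm at most $2R$. So
$$\|g-g'\|_{S'^{-1}}\le\frac{2k}{\mu n}\cdot4\eta\cdot2R\zeta\le8k\eta c\le c/k.$$
The final bound also holds for an empty batch.

*The solution.* Since $s_3<k$, the indices whose residual at $v$ exceeds $2b$ in absolute value have total weight below $k$. Fewer than $k$ weights are below $1$. So there are fewer than $2k$ such indices in the first reference set, and at most $2k$ in the second. It follows that $\theta(v)=\theta'(v)=2b$, and
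$$\|F(v)-F'(v)\|_{S'^{-1}}\le3\cdot2b\cdot3R/m=18c/k.$$
Consequently,
$$\|\Gamma'(v)-v\|_{S'}\le\|g'-g\|_{S'^{-1}}+\|g-F(v)\|_{S'^{-1}}+\|F(v)-F'(v)\|_{S'^{-1}}\le21c/k.$$
Applying (9) to $\Gamma'$ gives $\|v-v'\|_{S'}\le23c/k$. Residuals on the support of $\gamma'$ therefore move by at most $46Rc/k\le b/k$. Increasing $u$ by $1$ in the definition of $s_3$ absorbs this movement, and the change of weights adds at most $2$. Thus $s_3'\le s_3+3$.

*The release.* Suppose $s,s'<k$. Changing the mean from $v$ to $v'$ at covariance $c^2S'^{-1}$ costs $\sim_{23/k}$.

To change the covariance, let $1+\lambda_i$ be the eigenvalues of $S^{-1/2}S'S^{-1/2}$. The bounds on the weights give $\sum_i|\lambda_i|\le27R^2/m$. In standardized eigencoordinates $\xi$, the log-likelihood ratio is
$$\tfrac12\sum_i\big(\lambda_i\xi_i^2-\log(1+\lambda_i)\big).$$
Under either law, $\max_i\xi_i^2\le\ell$ except with negligible probability. The ratio is then at most $1/k$ in absolute value. So this change costs $\approx_{1/k}$, and hence $\sim_{3/k}$.

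Lemma 17 gives the total $26/k+9/\ell\le10/\ell$. ∎

### A.3 Proof of Lemma 6

The set $[m]$ is $R^2/((1-\eta)m)$-regular, so every filter keeps it. Hence $s_1=0$ and $S=S_0$. By (3), $\nu(x_i)\le\Lambda_0$ for all $i$, so $s_2=0$ and $g=g_0$.

No residual at $v_0$ is clipped, so $\Gamma(v_0)=v_0$. By (9), $\|v-v_0\|_S\le2c/k$. The residuals at $v$ are then at most $b/2+4Rc/k\le b$, so $s_3=0$. Step 5 returns $\bot$ with probability at most $e^{-\ell/2}$. ∎

## Appendix B. Missing Proofs from Section 3.2

### B.1 Proof of Privacy Guarantees

*Proof of Theorem 7.* In DP-SCALE, one record changes at most two counts, each by one. A bin that is nonempty for only one of the two inputs has count one, and it passes the threshold with negligible probability. So the outputs of DP-SCALE are related by $\approx_{1/\ell}$, and hence by $\sim_{3/\ell}$.

Fix the permutation. Each record is read by one call, and the later calls post-process the outputs obtained so far. The condition of Theorem 5 holds in every call, since $c_\tau n_\tau\ge c_\ell n_\ell$. A replacement therefore costs $\sim_{(1-2/\ell)\mu}$ in a batch position, and $\sim_{10/\ell}$ in any other position. If $\mu\ge10/\ell$, we are done.

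Otherwise, every replacement costs $\approx_1$ by Lemma 14(4). The fraction of positions outside the batches is
$$f=(\ell^3+\ell+1)m/N\le\mu/\ell^2.$$
For the first dataset, let $P_i$ be the output law given that the differing record lands in position $i$. A transposition couples the permutations defining $P_i$ and $P_{i'}$. It amounts to two replacements, so $P_i\approx_2P_{i'}$.

Let $P^{\rm in}$ and $P^{\rm out}$ be the averages of $P_i$ over the batch positions and over the other positions. Then $P^{\rm out}\approx_2P^{\rm in}$ and $P=(1-f)P^{\rm in}+fP^{\rm out}$. Hence $P\approx_{8f}P^{\rm in}$. The same holds for the second dataset, so
$$P\ \sim_{24f}\ P^{\rm in}\ \sim_{(1-2/\ell)\mu}\ Q^{\rm in}\ \sim_{24f}\ Q.$$
The three parameters sum to at most $\mu$. ∎

### B.2 Proof of Risk Bounds

We take $H=I$ and use three facts. For any scalar random variable $W$, $\|\mathbb E[Wx]\|\le(\mathbb EW^2)^{1/2}$. The fourth moments of $\langle x,v\rangle$ and $z$ are at most $CK^4\|v\|^4$ and $C\sigma^4$. Finally, $|\langle x,v\rangle|\le K\ell\|v\|$ except with probability $N^{-200}$.

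*Proof of Lemma 10.* Let $u=\langle x,\Delta\rangle$. Let $\mathcal G$ be the event that $\|x\|\le R$ and $|u|\le\eta\sigma$. In case (b), include in $\mathcal G$ the condition $|z|\le\bar t\sigma/2$. Then $\Pr[\mathcal G^c]\le3N^{-200}$, so we may replace each summand by $Y=\mathbf 1_{\mathcal G}\,\phi(z+u)\,x$. We claim that
$$\|\mathbb EY-\Delta\|\le C\eta\|\Delta\|+\sigma N^{-10},\qquad \mathbb EYY^\top\preceq\varsigma^2I,\quad\text{where }\varsigma^2=(1+C/\ell)\frac{\sigma^2q_t}{p_t^2}.\tag{10}$$

*Case (a).* Let $\bar\phi(u)=\mathbb E_z\phi(z+u)$. Then $\bar\phi(0)=0$ and $\bar\phi'(u)=\Pr_z[|z+u|\le t\widehat\sigma]/p_t$. By concavity of $t\mapsto p_t$, we have $\bar\phi'(0)\in e^{\pm3\eta}$.

The derivative of the normal density is bounded and integrable. So the probability in the numerator changes by at most $C(1\wedge t)|u|/\sigma$ between $0$ and $u$. Hence $|\bar\phi(u)-u|\le C\eta|u|$ on $\mathcal G$. Since $\mathbb E[ux]=\Delta$,
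$$\|\mathbb EY-\Delta\|\le C\eta\|\Delta\|+\big(\mathbb Eu^4\cdot\Pr[\mathcal G^c]\big)^{1/4}.$$
This gives the first bound in (10).

For fixed $|u|\le\eta\sigma$, the laws of $z+u$ and $z$ are within total variation distance $\eta$. So
$$\mathbb E_z\phi(z+u)^2\le e^{6\eta}\sigma^2q_t/p_t^2+\eta\zeta^2.$$
Since $\zeta\le2\ell\sigma$, the second bound follows.

*Case (b).* Nothing is clipped on $\mathcal G$, so $Y=\mathbf 1_{\mathcal G}(z+u)x/p_t$, and $p_t\ge1-N^{-200}$. The first bound follows from $\mathbb E[(z+u)x]=\Delta$ and the fourth moments. The second follows from $|z+u|\le|z|+\eta\sigma$ and the independence of $z$ and $x$.

*Concentration.* Let $T=\|\sum_i(Y_i-\mathbb EY)\|$, so that $\mathbb ET\le\varsigma\sqrt{nd}$. Put $L=\log(1/\beta')\le\ell$. The centered summands have norm at most $2\zeta R$. The inequality of Bousquet (2002) then gives, with probability $1-\beta'$,
$$T\le\mathbb ET+\sqrt{2L(n\varsigma^2+4\zeta R\,\mathbb ET)}+\tfrac23\zeta RL\le(1+1/\ell)\,\varsigma\sqrt{nd}+\varsigma\sqrt{2nL}+3\ell^2\zeta R.$$
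Because $n\ge m-1$, the last term is at most $\sigma\sqrt{nd}/\ell$. Divide by $n$ and use (10). ∎

*Proof of Lemma 11.* (i) Truncating at $\|x\|\le R$ changes the second moment by at most $CK^2N^{-100}$ in operator norm. The matrix Chernoff bound (Tropp, 2012) applies to the truncated points with failure probability $2d\,e^{-\eta^2m/(CR^2)}$. This is negligible, since $\eta^2m/R^2\ge\ell^4$.

(ii) Let $S_{-j}=S_0-x_jx_j^\top/m$, which is $\succeq I/2$ on the event (i). By the Sherman–Morrison formula, $|\langle x_j,S_0^{-1}g_0\rangle|\le|\langle x_j,S_{-j}^{-1}g_0\rangle|$. The vector $S_{-j}^{-1}g_0$ is independent of $x_j$, so the tail bound applies.

(iii) Apply Lemma 10(b) with $\Delta=0$ and $\widehat\sigma=\sigma$. Together with (i), it shows that the least squares fit and all leave-one-out fits are within $C\sigma\sqrt{d\log N/m}\le\sigma\sqrt{\ell d/m}$ of $w^*$.

Each residual is at most its leave-one-out residual in absolute value. By independence, the latter is at most $|z_j|+K\ell\sigma\sqrt{\ell d/m}\le2\ell\sigma$.

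The mean squared residual equals $\frac1m\sum_jz_j^2$ minus the squared $S_0$-norm of the error. By Hoeffding's inequality after truncation at $\ell\sigma$, the first quantity is $\sigma^2(1\pm C\ell^{-11/2})$. The second is at most $2\sigma^2\ell^{-15}$. ∎

### B.3 Proof of the Running Time

The algorithm stores one block or reference set at a time. It meets $\ell^{O(1)}$ matrices of the form $M=A^\top A$, each with at most $m$ rows in $A$. A norm sketch takes $\ell^{12}$ solves with $M$. After that, a batch record costs $\widetilde O(1)$ per nonzero entry, since it only updates $g$ and $k+1$ counters. The noise takes one further solve, in the form $cS^{-1}m^{-1/2}\sum_j\sqrt{\gamma_j}\,\xi_ja_j$ with standard normal $\xi_j$. The score $s_3$ is found by sorting.

**Exact solves.** Forming $M$ and inverting it, or detecting that it is singular, takes $\widetilde O(md^{\omega-1})=\widetilde O(K^2d^\omega)$ operations. On the events in the proof of Theorem 8, the starting point in Step 4 is already the fixed point. This gives the first term of the minimum.

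**Iterative solves.** A product with $M$ costs $O(md)$. The power method gives a number $U$ that lies in $[\|M\|,2\|M\|]$ w.h.p. For $\bar\kappa=2,4,\dots$, let $\mathsf p$ be the Chebyshev approximation of degree $O(\ell\sqrt{\bar\kappa})$ with $|1-u\,\mathsf p(u)|\le e^{-3\ell}$ on $[U/\bar\kappa,U]$. Accept $W=\mathsf p(M)$ if $\|(I-MW)\xi\|\le e^{-2\ell}$ for a fresh standard Gaussian $\xi$. Whenever an iterative computation exceeds the cost of exact inversion, switch to exact solves.

On any input, an operator with $\|I-MW\|>e^{-\ell}$ is accepted with probability at most $e^{-\ell}$. So, except with negligible probability, an accepted $W$ satisfies
$$(1-e^{-\ell})M^{-1}\preceq W\preceq(1+e^{-\ell})M^{-1}.$$
Using $W$ in place of $M^{-1}$ preserves everything on which the privacy and risk proofs rely:

- The norm sketches still satisfy (3).
- The noise has covariance $c^2WSW$. Its law is within total variation distance $Cde^{-\ell}$ of the intended one.
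- The update $v\leftarrow v+W(g-F(v))$ at least halves the $S$-distance to the fixed point. Stopping when $\|g-F(v)\|_W\le\mu c/(2k)$ guarantees the condition in Step 4.
- In DP-SCALE, iterate $w\leftarrow w+Wh$, where $h=\frac1m\sum_j(y_j-\langle x_j,w\rangle)x_j$. The mean squared residual exceeds its minimum by $\|h\|^2_{S_0^{-1}}$. So it suffices to stop once $\|h\|_W^2$ is at most $\eta/2$ times the current mean squared residual.

On the events in the proof of Theorem 8, every matrix has condition number at most $2\kappa$, so w.h.p. some $\bar\kappa=O(\kappa)$ is accepted. Both loops then stop after $O\big(\log N+\log(2+\|w^*\|_H/\sigma)\big)$ iterations. This gives the second term of the minimum. ∎

## Appendix C. Missing Proofs from Section 3.3

*Proof of Proposition 12.* We combine the van Trees argument (Gill and Levit, 1995) with a bound on the correlation between the output and the score, as in Cai et al. (2023). Normalize $H=I$ and $\sigma=1$, and put $\lambda=2d/(\chi\rho N)$.

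*Neighboring inputs.* Let $\mathsf T(P,Q)=\int\frac{(dP-dQ)^2}{dP+dQ}$. It is at most half the symmetrized KL divergence, so it is at most $\rho$ under $\rho$-zCDP. Taylor's formula for $u\mapsto(u-1)^2/(u+1)$ gives
$$\mathsf T(P,Q)=\int_0^\infty\frac{8}{(1+u)^3}\Big[\sup_E\big(P(E)-uQ(E)\big)-(1-u)_+\Big]du.$$
Under Gaussian privacy, the supremum exceeds its value for the pair $\mathcal N(\mu,1),\mathcal N(0,1)$ by at most $\delta$. In both cases, therefore, $\mathsf T\le\rho+4\delta$.

*Correlation with the score.* Project the output onto a cube $[-h,h]^d$, sending $\bot$ to $0$, and call the result $\widehat w$. Let $M(D)$ and $\Sigma(D)$ be its mean and covariance given the dataset $D$. For fixed $w^*$, put $A=\operatorname{tr}\operatorname{Cov}M(D)$ and $B=\mathbb E\operatorname{tr}\Sigma(D)$. Thus $A+B$ is the total variance of $\widehat w$. We claim that
$$\mathbb E\Big\langle M(D),\sum_iz_ix_i\Big\rangle\le\sqrt{J\,(A+B+dh^2N^{-10})},\qquad J=\Big(1+\frac C\ell\Big)\frac{Nd}{V(\lambda)}.\tag{11}$$

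If $\lambda\le\ell^{-2}$, the choice $t=\sqrt\ell$ shows that $V(\lambda)\le1+C/\ell$. Then (11) follows from Cauchy–Schwarz.

Otherwise let $t=t_\lambda$. Lemma 4 gives $\lambda t\ge\lambda p_t\ge\ell^{-2}/4$. Also $d=\mathbb E\|x\|^2\le\chi R^2+\frac12$, so $\chi\ge1/(2K^2\ell^2)$. Hence $\rho=2d/(\chi\lambda N)\le1/\ell$ by (2).

Split $z_i=\psi_t(z_i)+o_i$, where $\mathbb E|o_i|=\lambda t$. By Cauchy–Schwarz, the clipped parts contribute at most $\sqrt{A\,Nd\,q_t}$ to the left side of (11).

Let $D^i$ be $D$ with the sign of $z_i$ reversed. It is a neighbor of $D$ with the same law. Put $\Delta_i=\langle M(D)-M(D^i),x_i\rangle$. By symmetry, the remaining contribution is
$$\Xi=\tfrac12\sum_i\mathbb E[o_i\Delta_i].$$
Center $\langle\widehat w,x_i\rangle$ at the midpoint of its two means and apply Cauchy–Schwarz:
$$\Delta_i^2\le(\rho+4\delta)\big(x_i^\top\Sigma(D)x_i+x_i^\top\Sigma(D^i)x_i+\Delta_i^2/2\big).$$
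Rearrange, and note that $\Delta_i=0$ when $x_i=0$. Another application of Cauchy–Schwarz, together with symmetry, gives
$$\Xi^2\le\frac{N\chi\lambda t}{4}\sum_i\mathbb E\big[|o_i|\Delta_i^2\big]\le\Big(1+\frac C\ell\Big)\frac{N\chi\lambda t\rho}{2}\,\mathbb E\operatorname{tr}\big(\Sigma(D)W\big),\qquad W=\sum_i|o_i|x_ix_i^\top.$$

Truncate the summands of $W$ at norm $\ell R^2$ and apply the matrix Bernstein inequality (Tropp, 2012). By (2), w.h.p.
$$W\preceq N(\lambda t+\eta)I\preceq(1+1/\ell)N\lambda t\,I.$$
The complementary event contributes at most $dh^2N^{-60}$ to the expectation, because $\operatorname{tr}\Sigma(D)\le dh^2$ and $\mathbb E\|W\|^2\le N^6$. Since $N\chi\rho/2=d/\lambda$, we obtain
$$\Xi^2\le(1+C/\ell)\,Nd\,\lambda t^2\,(B+dh^2N^{-10}).$$
Add the two contributions, and use Cauchy–Schwarz with $q_t+\lambda t^2=1/V(\lambda)$. This proves (11).

*Averaging over $w^*$.* Draw the coordinates of $w^*$ independently with density $h^{-1}\cos^2(\pi u/2h)$ on $[-h,h]$. Call the joint density $f$. Then $\mathbb E\|\nabla\log f\|^2=\pi^2d/h^2$, and integration by parts gives
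$$d=\mathbb E\Big\langle\widehat w-w^*,\ \sum_iz_ix_i+\nabla\log f(w^*)\Big\rangle.$$
The first term is bounded by (11). The second involves only the bias of $\widehat w$. Cauchy–Schwarz therefore gives
$$d^2\le\big(\mathbb E\|\widehat w-w^*\|^2+dh^2N^{-10}\big)\big(J+\pi^2d/h^2\big).$$
By hypothesis, $\mathbb E\|\widehat w-w^*\|^2\le2r+4dh^2\beta$. Put $\beta'=\beta+N^{-10}$ and $h^2=d/(J\sqrt{\beta'})$. Then $2r\ge(1-C\sqrt{\beta'})\,d^2/J$, which is the stated bound. ∎
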